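# CROSS-VALIDATION AND THE LOSS OF RELEVANT VARIABLES IN CONDITIONAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. When least-squares cross-validation is used to estimate the density of a response $Y$ given a vector $X$ of mixed data, components of $X$ that are smoothed out are commonly declared irrelevant. In this paper we ask how often that verdict is passed on components that matter. We assume that $X$ has fixed dimension and a continuous, positive density on a compact product set, that the conditional densities are bounded and are bounded below on a common interval, and that the kernels belong to a compactly supported class containing the Epanechnikov and triangular kernels. If the unweighted criterion is minimised over all smoothing parameters, the error probability is not exponentially small in the sample size $n$. Its negative logarithm has exact order $n^{1/2}\log n$ when the remaining components are all discrete, and $(n\log n)^{1/2}$ when one of them is continuous. We find the constants when no component remains, and when just one continuous component remains. Neither constant depends on how strongly $Y$ is related to $X$. The first reflects a sharp threshold: an explicit multiple of $n^{1/2}$ tied responses makes cross-validation smooth out every variable. Finally, for discrete $X$, we restrict the response bandwidth to be at least $n^{-a}$, where $0<a<1$. The probability that every component is completely smoothed out is then exponentially small if and only if the response kernel has a nonnegative characteristic function.

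KEYWORDS. Bandwidth choice, categorical data, dimension reduction, kernel methods, large deviations, mixed data, relevant and irrelevant data, ties.

SHORT TITLE. Loss of relevant variables.

## 1. INTRODUCTION

Cross-validation does two jobs in conditional density estimation. It chooses the amount of smoothing, and it selects variables. Hall, Racine and Li (2004) showed that the smoothing parameters of irrelevant components of $X$ move to the upper ends of their ranges, while those of relevant components converge to zero. They remarked that in any finite sample a relevant component may be removed by mistake. We shall determine the probability of that mistake.

One would expect it to be exponentially small. Dropping a relevant variable increases integrated squared error by a fixed amount, and fixed departures from independence are easy to detect. For example, reject independence when the joint empirical distribution function differs somewhere from the product of its marginals by more than $n^{-1/3}$. This test has level converging to zero, and misses any fixed alternative with probability at most $e^{-cn}$. One would also expect stronger dependence to give a larger exponent.

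Both expectations are wrong for the global minimiser of the cross-validation criterion. Suppose the design is compactly supported and regular, the conditional densities are bounded and overlap, and both kernels are Epanechnikov. (Precise conditions are in section 2.) To first order in the exponent, the probability that all components of $X$ are smoothed out is
$$\exp\{-(n/6)^{1/2}\log n\},$$
whatever the form or strength of the dependence. Now append to $X$ a continuous component, uniform on $[0,1]$ and independent of everything else. The probability of losing the original components rises to
$$\exp\{-(\tfrac45\,n\log n)^{1/2}\}.$$
Thus an irrelevant variable changes the order of the exponent.

The two rates have the following informal explanation. If about $n^{1/2}$ responses nearly coincide, a very small response bandwidth makes the criterion large and negative. At that bandwidth the genuine relationship between $X$ and $Y$ hardly contributes, and every component looks irrelevant. If a continuous covariate is available, a more likely accident has the same effect. A short gap opens in the design, and a smaller group of nearly tied observations falls inside it. The members of this group predict one another almost perfectly. Cross-validation uses the covariate that isolates them, and discards the rest. These configurations give our lower bounds. The upper bounds show that, on a logarithmic scale, no other route to the error is more likely.

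The first configuration can also be created by data preparation. We shall show that if slightly more than $(2n/3)^{1/2}$ responses, chosen independently of the data, are replaced by one imputed value, then with the Epanechnikov kernel all variables are smoothed out with probability converging to 1.

The obvious remedy is to forbid very small response bandwidths. For discrete $X$ we show that its success depends on the kernel. With a lower bound $n^{-a}$, where $0<a<1$, complete loss of the variables becomes exponentially unlikely for the triangular kernel. For the Epanechnikov kernel it does not, for any such $a$.

Section 2 describes the criterion and our assumptions. Section 3 treats unrestricted search, and section 4 restricted search. Proofs are given in sections 5–7.

Least-squares cross-validation is due to Rudemo (1982) and Bowman (1984); see Stone (1984) for its optimality. Versions for conditional densities were developed by Hall, Racine and Li (2004) and Fan and Yim (2004). Its capacity for dimension reduction in regression was studied by Hall, Li and Racine (2007) and Conn and Li (2019), and concentration inequalities for leave-one-out criteria were given by Avelin and Viitasaari (2022). To our knowledge, none of this work identifies the rate at which the probability of losing a relevant variable decreases. The selection theorem of Hall, Racine and Li (2004) asserts convergence in probability, for a restricted search. Their numerical work uses an effectively unrestricted one.

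Two ingredients of our argument have precedents. It is known that ties can drive the bandwidth of an unconditional density estimator to zero; see Silverman (1986, section 3.4.3), Chiu (1991) and Żychaluk and Patil (2008). The constant $\sigma_L$ below is implicit in Silverman's calculation. Secondly, Chatterjee and Harel (2020) showed that an excess of edges in a random geometric graph is produced by a single clique. That is the counterpart of our first configuration, for one radius and unweighted pairs. Here we must locate the minimiser over all smoothing parameters. Moreover, the pairs are weighted by random denominators, and it is these that produce the rate $(n\log n)^{1/2}$.

## 2. METHODOLOGY AND ASSUMPTIONS

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with $Y$ real. The first $p$ components of $X$ lie in $[0,1]$. The last $q$ are discrete, the $j$th taking the values $0,\dots,r_j-1$, where $r_j\ge2$. Write $\mathcal X$ for the product of these ranges, $m$ for the density of $X$, and $g(y|x)$ for the conditional density of $Y$. The norm and inner product of $L^2(\mathbb R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

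Continuous components are smoothed with a kernel $K$ and bandwidths $h_j\in(0,\infty]$. Discrete components are smoothed with the kernel of Aitchison and Aitken (1976) and parameters $\lambda_j\in[0,(r_j-1)/r_j]$. It is convenient to put
$$t_j=1/h_j\quad(j\le p),\qquad t_j=1-\frac{\lambda_j}{(1-\lambda_j)(r_j-1)}\in[0,1]\quad(j>p),$$
so that $t_j=0$ always means that component $j$ is completely smoothed out. Up to a factor that cancels, the product kernel is
$$\mathcal K_t(x,x')=\prod_{j\le p}\frac{K\{t_j(x_j-x_j')\}}{K(0)}\ \prod_{j>p}\big(1-t_j\,1\{x_j\ne x_j'\}\big).$$
Let $L$ be another kernel, and $L_h(y)=h^{-1}L(y/h)$. The leave-one-out estimator of $g(\cdot|X_i)$ is
$$\hat g_i(y)=\sum_{l\ne i}w_{il}\,L_h(y-Y_l),\qquad w_{il}=\frac{\mathcal K_t(X_i,X_l)}{D_i},\qquad D_i=\sum_{l\ne i}\mathcal K_t(X_i,X_l).$$
We put $w_{ii}=0$, and refer to $i$ as a row. The criterion of Hall, Racine and Li (2004), with their weight function equal to 1 on $\mathcal X$, is
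$$\mathrm{CV}(h,t)=\frac1n\sum_{i=1}^n\big\{\|\hat g_i\|^2-2\,\hat g_i(Y_i)\big\}. \tag{2.1}$$
Only values of $t$ for which every $D_i>0$ are considered. The infimum need not be attained, so we let $(\hat h,\hat t)$ be any measurable choice for which CV is within $n^{-1}$ of its infimum over the search range.

We shall assume that:

> $m$ is continuous and strictly positive on $\mathcal X$; $g\le M<\infty$; and for some open interval $\mathcal I$ and some $c_0>0$, $g(y|x)\ge c_0$ for all $y\in\mathcal I$ and $x\in\mathcal X$; (2.2)

> $K$ and $L$ are symmetric, Lipschitz probability densities that vanish outside $[-1,1]$ and are strictly decreasing on $[0,1]$; $K$ is a polynomial on $[0,1]$; and $L-L*L$ attains its maximum at the origin. (2.3)

The last condition holds whenever the characteristic function $\varphi_L$ of $L$ is nonnegative, since then $\varphi_L-\varphi_L^2\ge0$. This covers the triangular kernel. It also holds for the Epanechnikov kernel, where $(L-L*L)(u)=\frac3{20}-\frac38|u|^3+\frac3{160}|u|^5$ for $|u|\le1$.

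Put
$$\kappa=\int K^2,\qquad\kappa_L=\int L^2,\qquad\Gamma=2L(0)-\kappa_L,\qquad\sigma_L=(\kappa_L/\Gamma)^{1/2}.$$
Then $\sigma_L^2$ equals $2/3$ for the Epanechnikov kernel and $1/2$ for the triangular kernel. Condition (2.3) implies that, for every probability measure $\nu$,
$$2L-L*L\le\Gamma,\qquad 2(L*\nu)(0)-\|L*\nu\|^2\le\Gamma. \tag{2.4}$$
For the second inequality, use $\|L*\nu\|^2\ge2\langle L*\nu,L\rangle-\kappa_L$ to bound the left-hand side by $\kappa_L+2\int(L-L*L)\,d\nu$.

Let $J$ be a set of components, $\bar X$ the vector of components outside $J$, and $\bar g$ the density of $Y$ given $\bar X$. Define
$$\bar I=E\|\bar g(\cdot|\bar X)\|^2,\qquad\Delta=E\|g(\cdot|X)-\bar g(\cdot|\bar X)\|^2=E\|g(\cdot|X)\|^2-\bar I.$$
We call $J$ *relevant* if $\Delta>0$, that is, if dropping it changes the conditional density. The probability that $J$ is discarded, at tolerance $\eta>0$, is
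$$\pi_n(J,\eta)=P\big(\hat t_j\le\eta\ \text{ for all }j\in J\big).$$

## 3. PROPERTIES OF UNRESTRICTED CROSS-VALIDATION

*3.1. Tied responses.* Exact ties can make the infimum of CV equal to $-\infty$. In our first result we therefore impose a lower bound on $h$, which may be arbitrarily small.

**Theorem 3.1.** *Assume* (2.2) *and* (2.3), *and that $X$ and $Y$ are not independent. Replace $Y_1,\dots,Y_k$ by a constant, where $k/n^{1/2}\to\sigma<\infty$. Search over all $t$ and all $h\ge h_n$, where $0<h_n\le n^{-1-\delta}$ for some $\delta>0$.*

(a) *If $\sigma>\sigma_L$ then $\max_j\hat t_j\to0$ in probability.*

(b) *If $\sigma<\sigma_L$ then $P(\max_j\hat t_j\le\eta)\to0$ for some $\eta>0$.*

In case (a), every covariate bandwidth diverges and every $\hat\lambda_j$ converges to $(r_j-1)/r_j$. This is the behaviour usually taken as evidence that no component is relevant.

*3.2. Error probabilities.* We return to the unaltered sample, and search over all $h>0$ and all $t$.

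Write $-\log\pi_n\asymp a_n$ if, for each sufficiently small fixed $\eta>0$, the ratio $-a_n^{-1}\log\pi_n(J,\eta)$ is bounded away from zero and infinity as $n\to\infty$. Write $-\log\pi_n\approx a_n$ if the lower and upper limits of this ratio, as $n\to\infty$, both converge to 1 as $\eta\downarrow0$.

**Theorem 3.2.** *Assume* (2.2) *and* (2.3), *that $J$ is relevant, and that no component outside $J$ is continuous. Then $-\log\pi_n\asymp n^{1/2}\log n$. If $J$ consists of all the components of $X$ then*
$$-\log\pi_n\approx\tfrac12\,\sigma_L\,n^{1/2}\log n. \tag{3.1}$$

The distribution of $(X,Y)$ does not appear in (3.1). It affects only how small $\eta$, and how large $n$, must be for the approximation to be accurate.

**Theorem 3.3.** *Assume* (2.2) *and* (2.3), *that $J$ is relevant, and that at least one component outside $J$ is continuous. Then $-\log\pi_n\asymp(n\log n)^{1/2}$. If that is the only component outside $J$, and its marginal density is $m_1$, then*
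$$-\log\pi_n\approx\sigma_L\,(2\kappa\,m_*\,n\log n)^{1/2},\qquad m_*=\min\Big\{m_1(0),\ m_1(1),\ 2\min_u m_1(u)\Big\}. \tag{3.2}$$

The quantity $m_*$ identifies the place where a gap in the design is most likely. A group of observations needs empty space on one side to be isolated at an endpoint, and on both sides to be isolated in the interior. Again $g$ plays no role. The two formulae in section 1 are special cases of (3.1) and (3.2).

## 4. PROPERTIES OF RESTRICTED CROSS-VALIDATION

Now let all components be discrete, and require $h\ge n^{-a}$, where $0<a<1$. A lower bound of this kind is among the constraints in the theory of Hall, Racine and Li (2004). If every cell contains at least two observations then CV is continuous on the search range, is negative for large $h$, and converges to zero as $h\to\infty$. In this section $(\hat h,\hat t)$ is then an exact minimiser. Its definition on the exponentially unlikely complement of that event does not matter.

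**Theorem 4.1.** *Assume* (2.2) *and* (2.3), *that $p=0$, and that $X$ and $Y$ are not independent. Minimise* CV *over $h\ge n^{-a}$ and all $t$, where $0<a<1$, and put*
$$\pi_n^0=P\big\{\hat\lambda_j=(r_j-1)/r_j\ \text{ for every }j\big\}.$$

(a) *If $\varphi_L\ge0$ then $\pi_n^0\le e^{-cn}$ for some $c>0$ and all large $n$.*

(b) *If $\varphi_L$ takes a negative value then $-\log\pi_n^0$ is of exact order $n^{1-a/2}\log n$.*

At a given $h$, the gain from using the covariates is essentially a quadratic form in the differences between the cells' empirical distributions. If $\varphi_L\ge0$ the form is nonnegative, and a few observations cannot cancel the contribution of the rest. Otherwise they can, by oscillating at a frequency where $\varphi_L<0$.

We do not treat restricted search with continuous components, kernels of unbounded support, or rules that select a local rather than a global minimum.

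## 5. UPPER BOUNDS IN THEOREMS 3.1–3.3

Throughout the proofs, $n$ is sufficiently large, and $c$ and $C$ are positive constants not depending on $n$, $h$ or $t$. They may depend on fixed auxiliary quantities such as $\epsilon$, except that $C$ in the product $C\epsilon$ does not. An event has *cost* $x$ if its probability is at most $n^Ce^{-x}$.

Put $b_j=\min(1,1/t_j)$ for $j\le p$, and $v=\prod_{j\le p}b_j$. The *window* of row $i$ is the set of $l$ with $|X_{ij}-X_{lj}|\le b_j$ for all $j\le p$. For a set $\mathcal R$ of rows let $V_{\mathcal R}=\sum_{i\in\mathcal R}\sum_lw_{il}^2$, and write $V$ when $\mathcal R$ contains all rows. A row whose window has $N$ members contributes at least $1/N$ to $V$, and since $L\ge0$,
$$\sum_{i\in\mathcal R}\|\hat g_i\|^2\ge\kappa_LV_{\mathcal R}/h.$$

We shall use the relative form of the Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a random sample $\zeta_1,\dots,\zeta_N$, $N\le n$, from any distribution in a fixed dimension, it gives, with probability at least $1-n^{-1}$,
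$$\Big|\sum_l\phi(\zeta_l)-NE\phi\Big|\le C\big\{(NE\phi\,\log n)^{1/2}+\log n\big\} \tag{5.1}$$
for all indicators $\phi$ of rectangles. By Jensen's inequality (5.1) extends to mixtures of such indicators. These include $\mathcal K_t(x,\cdot)$, its square, and its product with $L\{(y-\cdot)/h\}/L(0)$.

*Step (i): Reduction to a bound for the criterion.* Let $\gamma(y|x)=E\{\mathcal K_t(x,X)L_h(y-Y)\}/E\mathcal K_t(x,X)$. Take $t_j=1$ for $j>p$, and let $h\to0$ and $t_j\to\infty$ for $j\le p$. Then $E\|\gamma(\cdot|X)-g(\cdot|X)\|^2\to0$. Indeed, the linear maps $g\mapsto\gamma$ are uniformly bounded on $L^2$, and the convergence is clear for continuous, compactly supported functions.

Fix $(h,t)$ so that this error is at most $\Delta/4$. Conditional on $(X_i,Y_i)$, the quantities $D_i/n$, $D_i\hat g_i(Y_i)/n$ and $D_i\|\hat g_i\|/n$ change by $O(n^{-1})$ when one observation is altered, and their means converge uniformly to their population versions. Apply McDiarmid's (1989) inequality to each, and then Hoeffding's inequality to the average over $i$. Outside an event of cost $cn$,
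$$\mathrm{CV}(h,t)\le-\bar I-\tfrac23\Delta. \tag{5.2}$$

For small $\epsilon>0$ define
$$\mathrm{CV}_\epsilon(h,t)=\frac1n\sum_i\big\{(1-\epsilon)\|\hat g_i\|^2-2(1+\epsilon)\hat g_i(Y_i)\big\}.$$
If $t_j\le\eta$ for $j\in J$, then setting these $t_j$ to zero multiplies each weight by a factor $1+O(\eta)$. Hence, if $\eta$ is small enough in terms of $\epsilon$, discarding $J$ implies, outside an event of cost $cn$, that
$$\mathcal F(h,t)=\big\{\mathrm{CV}_\epsilon(h,t)\le-\bar I-\tfrac12\Delta\big\}$$
occurs for some $h$ and some $t$ that vanishes on $J$.

In the rest of this section we consider only such $t$. The weights then depend only on $\bar X_1,\dots,\bar X_n$, which we call the design. Given the design, the $Y_i$ are independent with densities $\bar g_i=\bar g(\cdot|\bar X_i)\le M$. Excluding an event of cost $cn$, we may assume that $n^{-1}\sum_i\|\bar g_i\|^2\le\bar I+\epsilon$.

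*Step (ii): Discretisation.* On $\mathcal F(h,t)$ we have $h\le4L(0)/\bar I$, and two responses lie within $h$ of one another. Outside an event of cost $n$, the latter forces $h\ge e^{-n}$. Cover this range of $h$ by a geometric grid with ratio $1+n^{-3}$. The grid has polynomially many points.

The hyperplanes $t_j|X_{ij}-X_{lj}|=1$ divide the range of $t$ into polynomially many regions. On each, every $\mathcal K_t(X_i,X_l)$ is a polynomial in $t$ of bounded degree. The integers $\lfloor n^4w_{il}\rfloor$ are determined by the signs of the polynomials $n^4\mathcal K_t(X_i,X_l)-sD_i$, for $s=0,\dots,n^4$. Now, $N$ polynomials of bounded degree in $p+q$ variables realise only $O(N^{p+q})$ sign patterns (Warren, 1968; Pollack and Roy, 1993). So there is a set of polynomially many values of $t$, depending only on the design, whose weights approximate those of any $t$ to within $n^{-4}$.

Passing from $(h,t)$ to an approximating pair $(h',t')$, with $h'\le h$, changes $h\,\mathrm{CV}_\epsilon$ by $O(n^{-3})$. Since $V\ge1$,
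$$h'\,\mathrm{CV}_{2\epsilon}(h',t')\le h\,\mathrm{CV}_\epsilon(h,t). \tag{5.3}$$
After replacing $\epsilon$ by $2\epsilon$, it therefore suffices to bound the probability of $\mathcal F(h,t)$, conditional on the design, uniformly over single pairs $(h,t)$ with $h\le C$.

*Step (iii): A martingale inequality.* Let $\mathcal R$ depend only on the design, and let $T>0$. We claim that, outside an event of cost $c(n+V_{\mathcal R}/h)\log(2+T)/(2+T)$,
$$\sum_{i\in\mathcal R}\hat g_i(Y_i)\,1\{\hat g_i(Y_i)\le T\}\le\sum_{i\in\mathcal R}\big(\langle\hat g_i,\bar g_i\rangle+2\epsilon\|\hat g_i\|^2\big)+\epsilon n. \tag{5.4}$$

We use an exponential supermartingale, as in Freedman (1975). Split $\hat g_i=\hat g_i^<+\hat g_i^>$ according as $l<i$ or $l>i$, and put $\xi_i=\min\{\hat g_i^<(Y_i),T\}$. Take $\theta=\min(\frac12,\epsilon/M)\log(2+T)/(2+T)$, so that $\frac12M\theta e^{\theta T}\le\epsilon$. Since $e^{\theta\xi_i}\le1+\theta\xi_i+\frac12\theta^2\xi_i^2e^{\theta T}$,
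$$E\big(e^{\theta\xi_i}\mid Y_1,\dots,Y_{i-1}\big)\le\exp\big\{\theta\langle\hat g_i^<,\bar g_i\rangle+\theta\epsilon\|\hat g_i^<\|^2\big\}.$$
By Markov's inequality, with probability at least $1-e^{-x}$,
$$\sum_{\mathcal R}\xi_i\le\sum_{\mathcal R}\big(\langle\hat g_i^<,\bar g_i\rangle+\epsilon\|\hat g_i^<\|^2\big)+x/\theta.$$
Treat $\hat g_i^>$ in the same way, with the order of the observations reversed. Add the results, noting that $\|\hat g_i^<\|^2+\|\hat g_i^>\|^2\le\|\hat g_i\|^2$, and take $x=\frac12\theta\epsilon(n+\kappa_LV_{\mathcal R}/h)$. This proves (5.4).

Suppose (5.4) holds and $\hat g_i(Y_i)\le T$ for all $i\in\mathcal R$. As $\langle\hat g_i,\bar g_i\rangle\le M$,
$$\text{the contribution of }\mathcal R\text{ to }\mathrm{CV}_\epsilon\text{ is at least }(1-9\epsilon)\,\mathrm{ASE}_{\mathcal R}-\bar I-C\epsilon, \tag{5.5}$$
where $\mathrm{ASE}_{\mathcal R}=n^{-1}\sum_{\mathcal R}\|\hat g_i-\bar g_i\|^2$. When $\mathcal R$ contains all rows and $\epsilon$ is small, (5.5) excludes $\mathcal F(h,t)$.

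The choice $T=L(0)/h$ truncates nothing. Thus, for every design,
$$\text{failure of (5.5) has cost }\ c\,(nh+V_{\mathcal R})\log(2+h^{-1}). \tag{5.6}$$

Call $\mathcal R$ *regular* if $nv\ge n^{1/3}$, $D_i\ge cnv$ for $i\in\mathcal R$, $V_{\mathcal R}\ge c/v$, and no window has more than $nv\log n$ members. Put $\mu=nvh$ and $N_*=\{n\max(\mu,1)\}^{1/2}$. Suppose $\mathcal R$ is regular and $\mu\le n^{1-a'}$, for a fixed $a'\in(0,1)$.

Given $Y_i$, the number of other members of its window with responses within $h$ of $Y_i$ is dominated by a binomial variable with mean at most $C\mu\log n$. It exceeds $N_*$ with probability at most $(C\mu\log n/N_*)^{N_*}\le\exp(-cN_*\log n)$. We may therefore take $T=CN_*/\mu$. Since $n+V_{\mathcal R}/h\ge cN_*^2/\mu$, we conclude that
$$\text{failure of (5.5) has cost }\ c\,\{n\max(\mu,1)\}^{1/2}\log n. \tag{5.7}$$

*Step (iv): Orders of magnitude.* Let $n^{-1/2}\le u\le1$. Apply the Chernoff bound, within each discrete cell, to rectangles with corners on a lattice of edge $n^{-1}$. Outside a design event of cost $cnu$, whenever $v\ge u$ we have $D_i\ge cnv$ for all $i$, and all windows have at most $Cnv$ members. The constants do not depend on $u$. On enlarging windows if necessary, it follows that $V\ge c/\max(v,u)$ for every $t$.

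If $v\ge u$, the set of all rows is regular. Use (5.7) when $\mu\le n^{3/4}$, and (5.6) otherwise. Then $\mathcal F(h,t)$ has cost $cn^{1/2}\log n$. If $v<u$, use (5.6), treating $h\le n^{-1/4}$ and $h>n^{-1/4}$ separately. The cost is then $c\min(u^{-1}\log n,\,n^{3/4})$.

In Theorem 3.2 we always have $v=1$, and we take $u=1$. In Theorem 3.3 we take $u=v_0$, where
$$v_0=(n^{-1}\log n)^{1/2},\qquad\ell_n=nv_0=v_0^{-1}\log n=(n\log n)^{1/2}.$$
This gives upper bounds for $\pi_n$ of the orders claimed.

*Step (v): Two refinements.* To obtain the constants we need two further bounds. First, if $\mathcal R$ is regular and $\Theta=\kappa_LV_{\mathcal R}/(nh)$, then outside an event of cost $cn/(\log n)^2$,
$$\mathrm{ASE}_{\mathcal R}\ge(1-\epsilon)\,\Theta-\epsilon. \tag{5.8}$$

If $\Theta\ge2M/\epsilon$, this follows from $\mathrm{ASE}_{\mathcal R}\ge\Theta-2M$. Otherwise $w_{il}/h\le C$ for $i\in\mathcal R$. Expanding the cube, and using $E\hat g_i\le M$, gives $E\int\hat g_i^3\le C$. Also,
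$$E\|\hat g_i-\bar g_i\|^2\ge\int\operatorname{var}\hat g_i\ge(\kappa_L/h-M)\sum_lw_{il}^2.$$
Replace the square in $\mathrm{ASE}_{\mathcal R}$ by the smaller function $\min(z^2,A|z|)$, which differs from $z^2$ by at most $|z|^3/A$. For large fixed $A$, the resulting statistic has mean at least $\Theta-\epsilon/2$. Altering $Y_l$ changes it by at most $4An^{-1}\sum_{i\in\mathcal R}w_{il}\le Cn^{-1}\log n$. McDiarmid's inequality gives (5.8).

When $t=0$, both arguments survive deletion from all the $\hat g_i$ of any set of $O(n^{1/2})$ responses, even a data-dependent set. The deletion multiplies $V$ by $1-o(1)$, and changes the modified statistic by $o(1)$.

Secondly, fix $\delta\in(0,\frac1{10})$ and put $N_0=n^{1/2-2\delta}$. Consider $N\le n$ independent variables with densities at most $M$, and let $h_*$ satisfy $Nh_*\le n^{2\delta}$. Call one of the variables *crowded* if more than $N_0$ of them lie within $2h_*$ of it, and let $k'$ be the number that are crowded. Then
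$$P(k'\ge k)\le n^{-(1/2-5\delta)k}\qquad\text{for }\ n^{1/2}/\log n\le k\le Cn^{1/2}. \tag{5.9}$$

To see this, take $k$ to be an integer and let $s=\lceil k/N_0\rceil=O(n^{2\delta})$. Select crowded points successively, each more than $4h_*$ from its predecessors, stopping after $s$ steps or when none is left. If $k'\ge k$ then, in either case, at least $k$ points lie within $4h_*$ of those selected. Hence
$$P(k'\ge k)\le N^s\binom N{k-s}(8Msh_*)^{k-s}\le n^s\,(Cn^{4\delta}/k)^{k-s},$$
which implies (5.9).

*Step (vi): The constant in Theorem 3.2, and Theorem 3.1(b).* Here $t=0$ and $w_{il}=1/(n-1)$. Put $h_*=n^{-1+\delta}$. For $h>h_*$, failure of (5.5) has cost $cn^{(1+\delta)/2}$, by (5.6) and (5.7).

Let $h\le h_*$, and define crowding using all $n$ responses. Apply (5.4) with $T=L(0)N_0/\{(n-1)h\}$; failure has cost $cn^{1/2+2\delta}$. Write $\hat g_i=\hat g_i'+\hat g_i''$, where $\hat g_i'$ collects the crowded responses. If $\hat g_i(Y_i)>T$ then $Y_i$ is crowded, and so is every response within $h$ of it. Also $\|\hat g_i\|^2\ge\|\hat g_i'\|^2+\|\hat g_i''\|^2$, and $\langle\hat g_i',\bar g\rangle\le Mk'/(n-1)$. Therefore, when $k'\le\sigma_Ln^{1/2}$,
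$$\begin{aligned}\mathrm{CV}_\epsilon(h,0)\ge{}&\frac{1-9\epsilon}n\sum_i\|\hat g_i''-\bar g\|^2-\bar I-C\epsilon\\&+\frac1n\Big\{(1-9\epsilon)\sum_i\|\hat g_i'\|^2-2(1+\epsilon)\sum_{i\ \rm crowded}\hat g_i'(Y_i)\Big\}.\end{aligned}$$
Expand the second line as a sum over pairs of crowded responses. By (2.4), it is at least $-(\Gamma+C\epsilon)k'^2/(n^2h)$. Applying (5.8), with the crowded responses deleted, to the first line gives
$$\mathrm{CV}_\epsilon(h,0)\ge-\bar I-C\epsilon+\frac{\kappa_L-\Gamma k'^2/n-C\epsilon}{nh}. \tag{5.10}$$
Thus, apart from events of negligible probability, $\mathcal F(h,0)$ requires $k'\ge(\sigma_L-C\epsilon)n^{1/2}$. Now use (5.9), and let $\epsilon$ and $\delta$ decrease to zero. This is the upper bound for $\pi_n$ in (3.1).

With probability converging to 1, (5.1) shows that every interval of length $4h$ contains at most $C(nh+\log n)$ responses, and so $k'=0$. Inequality (5.10), with $k'=0$, then holds for all $h>0$. This follows from the foregoing and (5.3) within the range of the grid, and is immediate outside it.

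Now replace $k$ responses by a constant. By (2.4), $\mathrm{CV}_\epsilon(h,0)$ decreases by at most
$$\frac{(\Gamma+C\epsilon)k^2+Ck(nh+\log n)}{n(n-1)h},$$
while the left-hand side of (5.2) changes by $O_p(k/n)$. If $\sigma<\sigma_L$ and $\epsilon$ is small, then with probability converging to 1 no event $\mathcal F(h,0)$ occurs for the altered sample. Theorem 3.1(b) follows as in step (i).

*Step (vii): The constant in Theorem 3.3.* The design now consists of scalars $U_i$, and we write $b=v$. Call an event negligible if its cost is a multiple of $\ell_n$ exceeding that in (3.2). By step (iv), the range $b\ge\beta_1v_0$ is negligible if $\beta_1$ is large.

Given $\beta_0>0$, divide $[0,1]$ into equal bins of length asymptotic to $\epsilon\beta_0v_0$. Call a bin bad if its count differs from its mean by more than a proportion $\epsilon$. If there are $2\lceil\log n\rceil$ bad bins then half of them err in the same direction, and the Chernoff bound for their union shows that this has cost $c\ell_n\log n$. The same cost applies to the event that an interval of length $2\beta_1v_0$ contains more than $\beta_0\ell_n\log n$ design points. We exclude both events.

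If $b<\beta_0v_0$, the rows whose windows avoid bad bins give $V\ge c/(\beta_0v_0)$, with $c$ not depending on $\beta_0$. By (5.6), this range is negligible if $\beta_0$ is small. Also by (5.6), we may assume that $h\le h_*$, where now $h_*=n^{-1/2+\delta}$.

Let $\beta_0v_0\le b\le\beta_1v_0$. Call row $i$ *sparse* if $D_i<\epsilon nb\,K(1-\epsilon)/\{2K(0)\}$, and let $\mathcal R$ consist of the other rows. If $[U_i-b,U_i+b]$ meets no bad bin then $i\in\mathcal R$. If in addition this interval lies in $[0,1]$, then
$$\sum_lw_{il}^2\ge\frac{(1-C\epsilon)\,\kappa}{nb\,m_1(U_i)}.$$
Summing over such rows gives $V_{\mathcal R}\ge(1-C\epsilon)\kappa/b$. Hence $\mathcal R$ is regular. By (5.5), (5.7) and (5.8), outside a negligible event it contributes to $\mathrm{CV}_\epsilon$ at least
$$-\bar I-C\epsilon+\frac{(1-C\epsilon)\,\kappa\kappa_L}{nhb}. \tag{5.11}$$

The sparse rows lie in $O(\log n)$ intervals of length $b/2$, and their windows together have at most $n^{1/2}(\log n)^3$ members. Define crowding using only the responses of these members. There are three kinds of sparse row.

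1. Rows with $D_i<n^{1/2-\delta}$ number $O(n^{1/2-\delta}\log n)=o(b^{-1})$, since an interval of length $b/2$ containing one has $O(n^{1/2-\delta})$ design points.
2. Other sparse rows with uncrowded responses have $h\hat g_i(Y_i)\le Cn^{-\delta}$. The sum of these bounds is $o(b^{-1})$.
3. At most $k'$ rows remain.

By (2.4), any single row contributes at least $-(\Gamma+C\epsilon)/(nh)$. So the sparse rows contribute at least $-\{(\Gamma+C\epsilon)k'+o(b^{-1})\}/(nh)$. In view of (5.11), $\mathcal F(h,t)$ requires that a sparse row exist and that $k'\ge(1-C\epsilon)\kappa\sigma_L^2/b$.

Cover $[\beta_0,\beta_1]$ by finitely many intervals $[\beta,(1+\epsilon)\beta]$, and let $b/v_0$ range over one of them. A sparse row implies that, for some $u\in[0,1]$, at most $2\epsilon\beta\ell_n$ design points lie within $(1-\epsilon)\beta v_0$ of $u$. The expected number is at least $(1-2\epsilon)m_*\beta\ell_n$. A binomial variable with mean $z$ is at most $s<z$ with probability no greater than $e^{-z}(ez/s)^s$. Taking $u$ on a lattice of edge $n^{-1}$, we see that this design event has cost $(1-\epsilon')m_*\beta\ell_n$. Here and below, $\epsilon'\to0$ as $\epsilon,\delta\to0$.

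Conditional on the design, the requirement on $k'$ has cost $(1-\epsilon')\kappa\sigma_L^2\ell_n/(2\beta)$, by (5.9). The two costs add, and
$$m_*\beta+\frac{\kappa\sigma_L^2}{2\beta}\ge\sigma_L(2\kappa m_*)^{1/2}. \tag{5.12}$$
This proves the upper bound for $\pi_n$ in (3.2).

## 6. LOWER BOUNDS IN THEOREMS 3.1–3.3

*Step (i): Two auxiliary models.* Fix $\delta\in(0,\frac1{10})$ and let $S=\{1,\dots,k\}$. In each model the observations are independent. For $i\in S$, $Y_i$ is independent of $X_i$, and has a distribution $\nu_n$ supported on an interval of length $d=n^{-1-\delta}\Lambda$, with $\Lambda$ given below.

In *model A*, $k/n^{1/2}\to\sigma\in(\sigma_L,\infty)$ and $\Lambda=1$. Observations outside $S$ have their original distribution, and $X_i$ has density $m$ for $i\in S$. Put $Z=X$, $t'=t$ and $t^0=0$.

In *model B*, $X=(U,Z)$, where the first component $U$ is continuous with density $m_1$. Choose $u_0$ to be an endpoint with $m_1(u_0)=m_*$, or an interior point with $2m_1(u_0)=m_*$. Fix $\beta>0$ and $\alpha>\kappa\sigma_L^2$, and put $b=\beta v_0$, $k=\lceil\alpha/b\rceil$ and $\Lambda=k$. Observations outside $S$ have their original distribution conditioned on $|U-u_0|>b$. For $i\in S$, $X_i$ has density $m$ conditioned on $|U-u_0|\le b/\log n$. Write $t=(t_1,t')$ and $t^0=(t_1,0)$.

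We shall show that, in either model and for each $\eta>0$,

> with probability converging to 1, every $(h,t)$ for which CV is within $n^{-1}$ of its infimum satisfies $\max_jt_j'\le\eta$. (6.1)

The proof is unchanged if $h$ is restricted to be at least $h_n$, where $h_n\le d$. Model A, with $\nu_n$ degenerate, therefore gives Theorem 3.1(a).

Statements in steps (ii)–(iv) hold uniformly, with probability converging to 1. We apply (5.1) separately to $S$ and to its complement. It gives
$$V\ge\frac{cn}{nv+\log n}\quad\text{for all }t,\qquad D_i\ge cnv\quad\text{if }nv\ge(\log n)^2. \tag{6.2}$$
In model B the first bound uses the rows with $|U_i-u_0|\ge\frac14$, and the second is asserted for $i\in S$ only when $b_1\ge4b$.

*Step (ii): Pairs not contained in $S$.* Let $\hat g_i^S$ be the part of $\hat g_i$ that comes from $S$. Define $V^O=\sum_i\sum_{l\notin S}w_{il}^2$ and
$$\Psi(h,t)=\kappa_LV^O+h\sum_i\|\hat g_i^S\|^2-2h\sum_{i\in S}\hat g_i^S(Y_i).$$
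We claim that
$$\mathrm{CV}(h,t)\ge\frac{\Psi(h,t)}{nh}-(\log n)^C,\qquad\mathrm{CV}(h,t^0)\le\frac{\Psi(h,t^0)}{nh}+(\log n)^C, \tag{6.3}$$
where in model B the second inequality is for $cb\le b_1\le4b$.

Consider ordered pairs $(i,l)$ of distinct indices, not both in $S$, such that $l$ is in the window of $i$ and $|Y_i-Y_l|\le2h$. One member has a bounded joint density, so each pair qualifies with probability at most $Cvh$. No pair qualifies when $h\le n^{-3}$. Apply Markov's inequality to the $O\{(\log n)^{p+1}\}$ dyadic choices of $h\in[n^{-3},1]$ and $b_j\in[n^{-1},1]$. Simultaneously over these ranges, the number of pairs is at most $(\log n)^Cn^2vh$, and the number with $i\in S$ is at most $(\log n)^Cknvh$. The case $h\ge1$ of (6.3) is trivial.

For the first inequality we must bound $n^{-1}\sum w_{il}L_h(Y_i-Y_l)$, summed over these pairs. Rows with $D_i\ge cnv$ contribute at most $(\log n)^C$. So do the rows $i\in S$ in model B when $b_1<4b$, since $w_{il}\le1$ and $kv\le C$. If $nv<(\log n)^2$, enlarge the windows until equality holds, and again use $w_{il}\le1$.

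For the second inequality we must bound the terms in $n^{-1}\sum_i\|\hat g_i\|^2$ indexed by distinct $l,l'$ not both in $S$. Their coefficients are $n^{-1}\sum_iw_{il}w_{il'}$. In model A these are $O(n^{-2})$. In model B we have $D_i\ge k/2$ for $i\in S$, so the coefficients are $O\{(nk)^{-1}\}=O\{(n^2b)^{-1}\log n\}$, and they vanish unless $|U_l-U_{l'}|\le8b$. The bound on the number of pairs completes the proof of (6.3).

*Step (iii): Location of the minimum.* Take $h=Ad$, with $A$ a large constant. In model A,
$$\Psi(h,0)\le\kappa_L-\sigma^2\{2L(1/A)-\kappa_L\}+o(1).$$
In model B take $t'=0$ and $b_1=b(1-1/\log n)$. No weight then passes between $S$ and its complement, and $V^O\sim\kappa/b$. So
$$\Psi(h,t)\le\{1+o(1)\}\,\kappa\kappa_L/b-k\{2L(1/A)-\kappa_L\}.$$
In both cases $\Psi\le-c\Lambda$ if $A$ is large, and so $\inf\mathrm{CV}\le-cn^\delta$.

Let $(h,t)$ be within $n^{-1}$ of the infimum, and put $\Sigma=\sum_{i,l\in S}w_{il}$. Since $\Psi\ge\kappa_LV-2L(0)\Sigma$, (6.3) gives
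$$\kappa_LV+cn^{1+\delta}h\le2L(0)\,\Sigma. \tag{6.4}$$
As $\Sigma\le k$, (6.2) and (6.4) imply that $v\ge c/k$.

In model A, (5.1) now gives $\Sigma\le Ck(kv+\log n)/(nv)=O(1)+o(v^{-1})$. So (6.4) forces $v\ge c$ and $\Sigma\le C$.

In model B, $b_1\ge4b$ would give $\Sigma\le Ck^2/(nv)=o(v^{-1})$, contradicting (6.4). So $cb\le v\le b_1\le4b$.

In both models, therefore, $t'$ lies in a fixed compact set, and
$$nh\le Cn^{-\delta}\Lambda. \tag{6.5}$$

*Step (iv): Comparison of $t$ with $t^0$.* Suppose $\max_jt_j'\ge\eta$. Define
$$m_{t'}(z)=E\,\mathcal K_{t'}(z,Z),\qquad R_{t'}(z)=E\{\mathcal K_{t'}(z,Z)^2\}\big/m_{t'}(z)^2.$$
In model B the expectations are conditional on $U=u$, and we write $m_{t'}(z|u)$ and $R_{t'}(z|u)$. The ratio $R$ is the variance inflation factor of Hall, Racine and Li (2004). It is continuous, and it exceeds 1 when $t'\ne0$, because $\mathcal K_{t'}(z,Z)$ is then not constant. By compactness, $R_{t'}\ge1+c$ and $m_{t'}\ge c$. Put $\bar L(y)=\int L\{(y-y')/h\}\,\nu_n(dy')$.

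In model A, (5.1) gives $D_i=n\{m_t(X_i)+o(1)\}$ and
$$h\,\hat g_i^S(y)=(k/n)\{\bar L(y)+o(1)\},$$
uniformly in $i$ and $y$. The leading term does not depend on $t$. Since $\int\hat g_i^S\le Ck/n$ and $k^2=O(n)$, the last two terms of $\Psi$ change by $o(1)$ on passing from $t$ to $0$. On the other hand, $V^O(t)\ge1+c+o(1)$ and $V^O(0)\to1$.

In model B, first let $i\in S$. Let $E_i$ be $(n-k)$ times the mean of $K\{t_1(u-U)\}/K(0)$ for an observation outside $S$, evaluated at $u=U_i$. By (5.1), continuity of $m$, and the fact that $(nb\log n)^{1/2}=o(k)$,
$$D_i=(k+E_i)\{m_{t'}(Z_i|u_0)+o(1)\},\qquad h\,\hat g_i^S(y)=\frac k{k+E_i}\,\bar L(y)+o(1).$$
Again the leading term of $h\hat g_i^S$ does not depend on $t'$. These rows contribute $O(1)$ to $V^O$, so their total contribution to $\Psi$ changes by $o(k)$ on passing from $t$ to $t^0$.

Next let $i\notin S$. Only $O(nb)$ such rows give weight to $S$, and each gives it total weight $O\{k/(nb)\}=o(1)$. Their contribution to the second term of $\Psi$ is therefore $O\{k^2/(nb)\}=o(k)$. By (5.1) and continuity of $m$,
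$$\sum_{l\notin S}w_{il}(t)^2=\{R_{t'}(Z_i|U_i)+o(1)\}\sum_{l\notin S}w_{il}(t^0)^2.$$
The sum of the last factor over $i\notin S$ is at least $c/b$, which is of the same order as $k$.

Thus $\Psi(h,t)-\Psi(h,t^0)\ge c\Lambda$ in both models. By (6.3) and (6.5), $\mathrm{CV}(h,t)-\mathrm{CV}(h,t^0)\ge cn^\delta$. This contradicts the choice of $(h,t)$, and proves (6.1).

*Step (v): Change of measure.* Let $\nu_n$ be uniform on an interval of length $d$ contained in $\mathcal I$. The event in (6.1) is invariant under permutation of the sample, so $S$ may be any of the $\binom nk\ge(n/k)^k$ subsets of size $k$.

In model A, require also that no response outside $S$ fall in that interval. This has probability converging to 1, and makes the events for different $S$ disjoint. On the support of the model, the true density of the sample is at least $(c_0d)^k$ times the model density. Hence, for every $J$,
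$$\pi_n(J,\eta)\ge\tfrac12\,(c_0nd/k)^k=\exp\big[-\{\tfrac12+\delta+o(1)\}\,\sigma n^{1/2}\log n\big].$$
Letting $\sigma\downarrow\sigma_L$ and $\delta\downarrow0$ completes the proof of Theorem 3.2.

In model B, $S$ is the set of $i$ with $|U_i-u_0|\le b$, so the events are already disjoint. Put $p_b=P(|U-u_0|\le b)\sim m_*b$. For every $J$ not containing the first component,
$$\pi_n(J,\eta)\ge\frac12\Big(\frac{c\,ndb}{k\log n}\Big)^k(1-p_b)^n=\exp\Big[-\Big\{m_*\beta+\frac{(\frac12+\delta)\alpha}\beta+o(1)\Big\}\ell_n\Big].$$
Choose $\beta$ to give equality in (5.12), and let $\alpha\downarrow\kappa\sigma_L^2$ and $\delta\downarrow0$. This completes the proof of Theorem 3.3.

## 7. PROOF OF THEOREM 4.1

*Step (i): The criterion as a quadratic form.* Put $h_n=n^{-a}$. Let $\hat m_x$ be the proportion of the sample in cell $x$, and $P_x$ the empirical distribution of the responses there. Outside an event of cost $cn$, every $\hat m_x\ge c$. Define the stochastic matrix $\Pi=\Pi(t)$ by $\Pi_{xx'}\propto\hat m_{x'}\mathcal K_t(x,x')$, and put
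$$F(h,t)=\sum_x\hat m_x\big\{\|L_h*(\Pi P)_x\|^2-2\langle L_h*(\Pi P)_x,P_x\rangle\big\},$$
where $\langle f,P\rangle=\int f\,dP$. If $X_i=x$ then
$$\hat g_i=L_h*(\Pi P)_x+D_i^{-1}\{L_h*(\Pi P)_x-L_h(\cdot-Y_i)\}.$$
Therefore $\mathrm{CV}-F$, and its derivatives in $t$, are $O\{(nh)^{-1}\}=o(1)$, uniformly in $h\ge h_n$ and $t$.

*Step (ii): Part (a).* Let $\bar P=\sum_x\hat m_xP_x$, $G=2L-L*L$ and $\mathbf 1=(1,\dots,1)$. Since $2\varphi_L-\varphi_L^2\ge\varphi_L^2$,
$$F(h,0)-F(h,\mathbf 1)=\sum_x\hat m_x\langle G_h*(P_x-\bar P),P_x-\bar P\rangle\ge\sum_x\hat m_x\|L_h*(P_x-\bar P)\|^2.$$
Choose cells $x,x'$ for which $\phi=g(\cdot|x)-g(\cdot|x')\ne0$ in $L^2$. By the Cauchy–Schwarz inequality, the right-hand side is at least $c\langle L_h*\phi,P_x-P_{x'}\rangle^2$.

By (5.2) we may assume that $h\le C$. The mean of $\langle L_h*\phi,P_x-P_{x'}\rangle$ is $\langle L_h*\phi,\phi\rangle$, which extends continuously to $h\in[0,C]$. It is positive there, by Parseval's identity, because $\varphi_L$ is nonnegative and, being analytic, has isolated zeros.

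Since $|L_h*\phi|\le M$, Hoeffding's inequality on the grid of section 5 shows that, outside an event of cost $cn$, $\mathrm{CV}(h,0)-\mathrm{CV}(h,\mathbf 1)\ge c$ for all $h\in[h_n,C]$. Then $\hat t\ne0$, which proves (a).

*Step (iii): Upper bound in part (b).* Apply steps (i)–(iii) of section 5 with $t=0$, so that $\mu=nh\ge\frac12n^{1-a}$ at the relevant grid points. Use (5.7) if $\mu\le n^{1-a/4}$, and (5.6) otherwise. This gives $\pi_n^0\le\exp(-cn^{1-a/2}\log n)$.

*Step (iv): An unfavourable pattern.* Choose $\omega$ with $\varphi_L(\omega)<0$. Let $\chi$ be the uniform density on $[-A,A]$, and $\psi(y)=\chi(y)\sin\omega y$. Then $\langle L*\psi,\psi\rangle=(2A)^{-2}\{A\varphi_L(\omega)+O(1)\}$ as $A\to\infty$. So we may fix $A$, and then $z_0\in(1,2)$, such that $\langle L_z*\psi,\psi\rangle\le-c$ for $1\le z\le z_0$.

Let $r$ be the number of cells. For each cell $e$, let $\chi_e$ and $\psi_e$ be translates of $\chi$ and $\psi$ by a common amount. Arrange that the supports for different cells are more than 5 apart, and more than 5 from the origin. For small $\xi>0$ let $\tau^*$ be the uniform density on $[-\xi,\xi]$. With $a_0=\min_em(e)^{1/2}$, define
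$$\tau_x=(1-\xi)\tau^*+\frac\xi r\sum_e\Big[\chi_e+a_0\,\frac{1\{x=e\}-m(e)}{m(e)^{1/2}}\,\psi_e\Big].$$
Each $\tau_x$ is a bounded probability density. Let $F^\tau(z,t)$ be the version of $F$ with $m(x)$, $\tau_x$ and $z$ in place of $\hat m_x$, $P_x$ and $h$.

As $\xi\to0$, $F^\tau(z,t)\to-\Gamma/z$ uniformly in $z\ge1$ and $t$. Fix $\xi$ so small that
$$\inf_{z\ge z_0,\ t}F^\tau(z,t)>F^\tau(1,0). \tag{7.1}$$
For $1\le z\le z_0$, cross terms between different supports vanish, and those between $\chi_e$ and $\psi_e$ vanish by symmetry. Dropping a nonnegative square, we obtain
$$F^\tau(z,t)-F^\tau(z,0)\ge-2(a_0\xi/r)^2\langle L_z*\psi,\psi\rangle\sum_{x,e}\frac{m(x)}{m(e)}\{\Pi_{xe}-m(e)\}\big[1\{x=e\}-m(e)\big].$$
The double sum equals $\operatorname{tr}\Pi-1$. Since $\Pi_{xx}=m(x)/E\mathcal K_t(x,X)$, it is at least $1-E\mathcal K_t(X_1,X_2)$. Hence
$$F^\tau(z,t)-F^\tau(z,0)\ge c\max_jt_j\qquad(1\le z\le z_0). \tag{7.2}$$

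*Step (v): Lower bound in part (b).* Fix $y_0\in\mathcal I$ and $B>0$, and put $\theta=Bh_n^{1/2}$. Let $Q$ be the law of a random sample in which $X$ has density $m$ and, given $X=x$, $Y$ has density
$$f_x(y)=(1-\theta)\,g(y|x)+\theta\,h_n^{-1}\tau_x\{(y-y_0)/h_n\}.$$
Let $H$ denote either $L$ or $L*L$; both are symmetric and unimodal. With $z=h/h_n$,
$$0\le\langle H_h*f_x,f_{x'}\rangle-B^2\langle H_z*\tau_x,\tau_{x'}\rangle\le M.$$
Under $Q$, (5.1) gives $|H_h*P_x-H_h*f_x|\le o_p(1)\,(1+H_h*f_x)$, uniformly on the line and in $h\ge h_n$. Applying this once to each argument shows that $\langle H_h*P_x,P_{x'}\rangle=\langle H_h*f_x,f_{x'}\rangle+o_p(1)$, uniformly.

Now, $F$ is linear in these inner products, with coefficients that are smooth in $t$ and the $\hat m_x$. So, with $Q$-probability converging to 1, the difference $\mathrm{CV}(h,t)-B^2F^\tau(z,t)$ and its derivatives in $t$ are bounded by a constant not depending on $B$. If $B$ is large, (7.1) forces the minimiser to have $z\le z_0$, and (7.2) then forces $\hat t=0$. Thus $Q(\hat t=0)\to1$.

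The ratio $f_x/g(\cdot|x)$ exceeds 1 only on a set of $f_x$-probability $O(\theta)$, and is at most $n$ there. The Kullback–Leibler divergence $\mathrm{KL}$ of $Q$ from the true law of the sample is therefore at most $Cn\theta\log n$. By the data-processing inequality,
$$-\log\pi_n^0\le\frac{\mathrm{KL}+\log2}{Q(\hat t=0)}\le Cn^{1-a/2}\log n.$$
This completes the proof.
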